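# Minimum Width for Universal Approximation on Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum width of ReLU networks for $L^p$ approximation is known to be $\max\{d_x+1,d_y\}$ on the whole space $\mathbb R^{d_x}$ and $\max\{d_x,d_y,2\}$ on a cube. We ask which feature of a domain costs the additional neuron. Call a ray an *exit* if some tube around it has finite measure. For every domain, and more generally for every locally integrable weight, we prove that the minimum width takes the smaller value if there is an exit and the larger value otherwise. Thus deleting one arbitrarily thin half-tube from the whole space saves the neuron. We also determine the minimum width for every non-affine, nondecreasing, piecewise linear activation function. These functions fall into exactly four classes, according to their asymptotes. For example, Leaky-ReLU needs two exits with different directions, and therefore can need a strictly larger width than ReLU.

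## 1 Introduction

Universal approximation theorems describe the architectures that can approximate every function in a given space. The classical theorems fix the depth and let the width grow (Cybenko, 1989; Leshno et al., 1993). If the depth grows instead, a bounded width is enough, and one can ask for its smallest possible value $w_{\min}$ (Lu et al., 2017; Hanin and Sellke, 2017; Kidger and Lyons, 2020).

This value depends on the domain. Park et al. (2021) prove that $w_{\min}=\max\{d_x+1,d_y\}$ for ReLU networks and $L^p(\mathbb R^{d_x},\mathbb R^{d_y})$. At width $d_x$ the failure is total: the only network in $L^p$ is zero. Their reason is that every level set is unbounded, so that its neighborhoods have infinite volume. On a cube this reason disappears, and so does the additional neuron (Kim et al., 2024).

Many natural spaces lie between these two cases, such as $L^p$ of a half-space, $L^p$ with a slowly decaying weight, and $\ell^p$ of a lattice. They have infinite mass, on nearly all of which an approximating network must vanish, but they also leave some room through which a level set might escape. We determine exactly how much room is needed.

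### 1.1 What is already known?

Table 1 lists the exact results on $L^p$ approximation that are closest to ours.

**Table 1.** Minimum width for $L^p$ approximation, $1\le p<\infty$. In the last two rows, $\mu$ is any nonzero measure with a locally integrable density. "PL" is short for piecewise linear.

| Reference | Domain | Activation | $w_{\min}$ |
|---|---|---|---|
| Park et al. (2021) | $\mathbb R^{d_x}$ | ReLU | $\max\{d_x+1,d_y\}$ |
| Cai (2023) | cube | Leaky-ReLU | $\max\{d_x,d_y,2\}$ |
| Kim et al. (2024) | cube | ReLU and variants | $\max\{d_x,d_y,2\}$ |
| Shin et al. (2025) | cube | monotone squashable | $\max\{d_x,d_y,2\}$ |
| **Theorem 1** | $\mu$ with enough exits | non-affine nondecreasing PL | $\max\{d_x,d_y,2\}$ |
| **Theorem 1** | every other $\mu$ | non-affine nondecreasing PL | $\max\{d_x+1,d_y\}$ |

**Upper bounds.** Park et al. (2021) introduce a coding scheme, which compresses the input to a scalar codeword and then decodes the output from it. Kim et al. (2024), Rochau et al. (2024) and Shin et al. (2025) build encoders of width $\max\{d_x,2\}$ on compact sets. Approximation on unbounded domains has also been studied without a bound on the width (Wang and Qu, 2019; Neufeld and Schmocker, 2024). Uniform approximation on compact sets is a different problem, governed by embedding and immersion theory (Hwang, 2023; Chu and Weinkove, 2026).

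**Lower bounds.** The unboundedness of level sets and decision regions at width $d_x$ appears in several forms in Lu et al. (2017), Hanin and Sellke (2017), Johnson (2019) and Beise et al. (2021).

**Limitations of earlier methods.** The known encoders of width $d_x$ control the network only on a compact set. They also pass freely from one activation function to another by locally uniform approximation. Neither step is harmless on a set of infinite measure, where any nonzero constant error has infinite norm. The encoder of Park et al. (2021) does handle such a set, but it uses an additional neuron to detect distant inputs. To our knowledge, no earlier work characterizes the domains on which this neuron is needed.

### 1.2 Summary of results

- Theorem 1 gives the exact minimum width for every domain, every locally integrable weight, and every non-affine nondecreasing piecewise linear activation. For ReLU, the additional neuron is needed exactly when every half-infinite tube has infinite measure.
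- The same theorem divides these activations into four classes. They require, respectively, one exit, two exits with different directions, two opposite exits, and two opposite exits on a common line. The classes are indistinguishable on a cube and on the whole space, but explicit domains separate all four.
- Theorem 2 is a dichotomy for all locally finite measures, including singular ones. For $d_x\ge2$, scalar networks of width $d_x$ either are dense in $L^p$ or contain no nonzero element of it.
- Theorem 3 treats exact memorization on infinite discrete sets. The required width is $d_x$ for the integer lattice and almost surely $d_x+1$ for a Poisson process.

### 1.3 Organization

Section 2 fixes notation and Section 3 states the theorems. Section 4 constructs the approximating networks, and Section 5 derives the matching obstruction. Section 6 concludes. The lemmas used along the way, and the remaining details, are proved in the Appendix.

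## 2 Problem setup and notation

A *$\rho$ network* is a map
$$f=t_L\circ\rho\circ t_{L-1}\circ\cdots\circ\rho\circ t_1:\mathbb R^{d_x}\to\mathbb R^{d_y},\qquad L\ge2,\tag{1}$$
where the $t_\ell$ are affine and $\rho$ acts on each coordinate. It has *width $w$* if no hidden layer has more than $w$ neurons. Networks of width $w$ are closed under composition with each other and with affine maps. We write $t_+=\max\{t,0\}$ for ReLU, and $\mathrm{clip}(t)=\max\{-1,\min\{t,1\}\}$. An *update* $x_i\leftarrow g(x)$ is the map that replaces $x_i$ by $g(x)$ and keeps the other coordinates.

Throughout, PL means continuous with finitely many affine pieces, and **$\rho$ is PL, nondecreasing and not affine**. It has two asymptotes: $\rho(t)=a_\pm t+b_\pm$ when $\pm t$ is large.

We fix $p\in[1,\infty)$ and a Borel measure $\mu$ on $\mathbb R^{d_x}$ that is finite on bounded sets. A domain $\Omega$ corresponds to Lebesgue measure restricted to $\Omega$. Networks of width $w$ are *dense* if for all $f^*\in L^p(\mu,\mathbb R^{d_y})$ and $\varepsilon>0$, one of them satisfies $\int\|f-f^*\|_p^p\,d\mu\le\varepsilon$. The least such $w$ is $w_{\min}$.

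**Definition 1.** Let $u$ be a unit vector. The ray $\{x+su:s\ge0\}$ is an *exit* of $\mu$ with *direction* $u$ if its $r$-neighborhood has finite measure for some $r>0$.

**Definition 2.** The *type* of $\rho$, and the meaning of "$\mu$ has *enough exits* for $\rho$", are given by the following table.

| Type | Asymptotes | Examples | Enough exits |
|---|---|---|---|
| I | $a_-a_+=0$ | ReLU, ReLU6, HardTanh | one exit |
| II | $a_\pm>0$, $a_-\ne a_+$ | Leaky-ReLU | two, with different directions |
| III | $a_-=a_+>0$, $b_-\ne b_+$ | Softshrink, $t-\mathrm{clip}(t)$ | two, with opposite directions |
| IV | $a_-=a_+>0$, $b_-=b_+$ | $t+\frac12(1-\lvert t\rvert)_+$ | two, opposite and on one line |

Replacing $\rho(t)$ by $\alpha\rho(\beta t+\beta')+\alpha'$ with $\alpha\beta>0$ changes neither the networks nor the type. We refer to this as *normalizing* $\rho$.

## 3 Minimum width on unbounded domains

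**Domains and weights.** Our main result is the following.

**Theorem 1.** *Let $\mu\neq0$ be absolutely continuous. Then the minimum width of $\rho$ networks for $L^p(\mu,\mathbb R^{d_y})$ is*
$$w_{\min}=\begin{cases}\max\{d_x,d_y,2\}&\text{if }\mu\text{ has enough exits for }\rho,\\ \max\{d_x+1,d_y\}&\text{otherwise.}\end{cases}$$

Table 2 gives examples, which are verified in Appendix C.

**Table 2.** Minimum width for $d=d_x\ge2$ and $d_y\le d$. A tube is a closed $1$-neighborhood.

| Domain or weight | I | II | III | IV |
|---|---|---|---|---|
| nonempty open subset of a half-space | $d$ | $d$ | $d$ | $d$ |
| complement of tubes around two opposite rays, on lines at distance $3$ | $d$ | $d$ | $d$ | $d+1$ |
| complement of tubes around two perpendicular rays | $d$ | $d$ | $d+1$ | $d+1$ |
| $\{x_d<x_1^2+\dots+x_{d-1}^2\}$ | $d$ | $d+1$ | $d+1$ | $d+1$ |
| weight $(1+\lVert x\rVert_2)^{-\alpha}$, $\alpha>1$ | $d$ | $d$ | $d$ | $d$ |
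| weight $(1+\lVert x\rVert_2)^{-\alpha}$, $\alpha\le1$ | $d+1$ | $d+1$ | $d+1$ | $d+1$ |

For power weights, the width drops at $\alpha=1$ in every dimension and for every $p$, although the total mass stays infinite up to $\alpha=d$. On the exterior of a paraboloid, Leaky-ReLU needs a larger width than ReLU. This cannot happen on a compact domain, where Leaky-ReLU networks approximate all ReLU networks of the same width.

**General measures.** Theorem 1 follows from a dichotomy that requires no density.

**Theorem 2.** *Let $d_x\ge2$.*

*(a) If $\mu$ has enough exits for $\rho$, then $\rho$ networks of width $\max\{d_x,d_y\}$ are dense in $L^p(\mu,\mathbb R^{d_y})$.*

*(b) Otherwise, every $\rho$ network of width $d_x$ that belongs to $L^p(\mu,\mathbb R^{d_y})$ is identically zero, and $w_{\min}=\max\{d_x+1,d_y\}$.*

Part (a) also explains why one additional neuron is always enough. Regard $\mu$ as a measure on the hyperplane $\mathbb R^{d_x}\times\{0\}\subset\mathbb R^{d_x+1}$. Both halves of the new axis are exits, so there are enough exits for every type. Hence
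$$w_{\min}\le\max\{d_x+1,d_y\}\qquad\text{for all }\mu,\ \rho\text{ and }d_x\ge1.\tag{2}$$

**Memorization on infinite sets.** A set is *locally finite* if it has finitely many points in each ball. We say that a class of networks *memorizes on* $\Lambda$ if every finitely supported function $\Lambda\to\mathbb R$ is the restriction of a network in the class.

**Theorem 3.** *Let $d_x\ge2$ and let $\Lambda\subset\mathbb R^{d_x}$ be nonempty and locally finite. ReLU networks of width $d_x+1$ memorize on $\Lambda$. Those of width $d_x$ do so if and only if some ray has positive distance from $\Lambda$. The least sufficient width is $d_x$ for $\mathbb Z^{d_x}$, and is almost surely $d_x+1$ for a homogeneous Poisson process.*

The criterion is a form of Pólya's question about visibility in a forest (Pólya, 1918; see also Adiceam et al., 2022). Width $d_x$ suffices exactly when, with sufficiently thin trees planted at the points of $\Lambda$, there is a place from which one can see to infinity.

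## 4 Tight upper bound on minimum width

This section proves Theorem 2(a). We write $d=d_x\ge2$ and call $x_d$ the *height* of $x$.

### 4.1 Coding scheme with a set of infinite measure

As in Park et al. (2021), we compose an encoder with a decoder. The new ingredient is an encoder of width $d$ that both distinguishes small cells and rejects everything outside a set of finite measure.

**Lemma 4.** *Suppose that $\mu$ has enough exits for $\rho$. For every compact $\mathcal K$ and $\gamma>0$, there are a Borel partition $\mathbb R^d=\mathcal W\cup\mathcal D\cup\mathcal Q_1\cup\dots\cup\mathcal Q_n$, distinct numbers $c_1,\dots,c_n>0$, and a bounded function $\mathtt{enc}:\mathbb R^d\to\mathbb R$ such that:*

- *$\mathcal W\cap\mathcal K=\emptyset$, $\mu(\mathcal D)<\gamma$, and each cell $\mathcal Q_j$ has diameter at most $\gamma$;*
- *$\mathtt{enc}=c_j$ on $\mathcal Q_j$, and $\mathtt{enc}\le-1$ on $\mathcal W$;*
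- *$\mathtt{enc}$ is a uniform limit, on all of $\mathbb R^d$, of $\rho$ networks of width $d$. For type I it is itself such a network.*

The next two lemmas are variants of standard facts. They are proved in Appendices A.1 and A.2.

**Lemma 5.** *For distinct $c_0,\dots,c_n\in\mathbb R$ and any $v_0,\dots,v_n\in[-M,M]^{d_y}$, there is a ReLU network $\mathtt{dec}:\mathbb R\to[-M,M]^{d_y}$ of width $\max\{d_y,2\}$ with $\mathtt{dec}(c_j)=v_j$ for all $j$.*

**Lemma 6.** *On any compact interval, ReLU equals a $\rho$ network of width $2$, and is a uniform limit of $\rho$ networks of width $1$. If $\rho$ has type I, then $\mathrm{clip}$ is a $\rho$ network of width $1$ on all of $\mathbb R$.*

*Proof of Theorem 2(a).* Continuous functions with compact support are dense in $L^p(\mu,\mathbb R^{d_y})$. Let $f^*$ be such a function, with support $\mathcal K$, values in $[-M,M]^{d_y}$, and modulus of continuity $\omega$. Let $\mathcal K_1$ be the closed $1$-neighborhood of $\mathcal K$.

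Apply Lemma 4 with $\gamma\le1$. Apply Lemma 5 with $c_0=0$, $v_0=0$, and $v_j$ a value of $f^*$ on $\mathcal Q_j$. Put $F(x)=\mathtt{dec}(\mathtt{enc}(x)_+)$. Both $F$ and $f^*$ vanish on $\mathcal W$ and on every cell that misses $\mathcal K$. The other cells lie in $\mathcal K_1$. Therefore
$$\int\|F-f^*\|_p^p\,d\mu\le d_y\big(\omega(\gamma)^p\mu(\mathcal K_1)+(2M)^p\gamma\big),$$
which tends to zero with $\gamma$.

Now fix $\gamma$. Take $\rho$ networks $e_k\to\mathtt{enc}$ of width $d$ with $|e_k-\mathtt{enc}|\le1$. Their values lie in a common interval $[-C,C]$, and $e_k\le0$ on $\mathcal W$. Replacing each neuron of $\mathtt{dec}$ by a width-one approximation from Lemma 6 gives $\rho$ networks $D_k$ of width $\max\{d_y,2\}$ that converge to $\mathtt{dec}$ uniformly on $[0,C]$. By the exact part of Lemma 6,
$$f_k(x)=D_k\big(e_k(x)_+\big)-D_k(0)$$
is a $\rho$ network of width $\max\{d,d_y\}$. It vanishes on $\mathcal W$, and $f_k\to F$ uniformly. The complement of $\mathcal W$ has finite measure, so $f_k\to F$ in $L^p(\mu,\mathbb R^{d_y})$. ∎

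The rest of this section proves Lemma 4.

### 4.2 Reduction of the encoder to a separating map

**Position of the exits.** For $r\in(0,1)$, let
$$\mathcal T=\begin{cases}(-r,r)^{d-1}\times\{x_d\ge1\}&\text{for type I,}\\(-r,r)^{d-1}\times\{|x_d|\ge1\}&\text{for types II–IV.}\end{cases}$$
In Sections 4.3 and 4.4 we choose a bi-Lipschitz homeomorphism $\Theta$ of $\mathbb R^d$ such that, after replacing $\mu$ and $\mathcal K$ by their images, we have for some $r$
$$\mathcal K\subset(-1,1)^d,\qquad\mu(\mathcal T)<\gamma/2.\tag{3}$$
We work in the new variables, and pull the partition and the encoder back by $\Theta$ at the end. The cells below can be made arbitrarily small, so we may assume that their preimages have diameter at most $\gamma$.

**Partition.** Let $\nu$ be the sum of the $d$ coordinate marginals of $\mu$ restricted to $[-3,3]^d$. This is a finite measure. Cut $(-1,1)$ into short pieces at points that are not atoms of $\nu$. Let $\Gamma$ be the set of points of $(-1,1)$ at distance less than $\delta$ from a cut point or from $\pm1$. For small $\delta$ we have $\nu(\Gamma)<\gamma/2$, and $(-1,1)\setminus\Gamma$ is a union of intervals
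$$I_k=[\alpha_k,\beta_k],\qquad-1<\alpha_1<\beta_1<\dots<\alpha_N<\beta_N<1.$$
The cells are the products of $d$ of these intervals. Those with last factor $I_k$ form *row $k$*. Set
$$\mathcal D=\mathcal T\cup\{x\in[-3,3]^d:x_i\in\Gamma\text{ for some }i\},$$
and let $\mathcal W$ be the set of points that lie neither in a cell nor in $\mathcal D$. Then $\mu(\mathcal D)<\gamma$ and $\mathcal W\cap(-1,1)^d=\emptyset$.

**Separating map.** We will construct pairwise disjoint closed intervals $J_{k,j}\subset(-1,1)$, for $1\le k,j\le N$, and a map $\Psi:\mathbb R^d\to\mathbb R^{d-1}\times[0,1]$ with two properties.

- **(S1)** $\Psi$ maps the cell $I_{j_1}\times\dots\times I_{j_{d-1}}\times I_k$ into $J_{k,j_1}\times\dots\times J_{k,j_{d-1}}\times\{1\}$.
- **(S2)** If $x\in\mathcal W$, then $\Psi_d(x)=0$ or $|\Psi_i(x)|\ge1$ for some $i<d$.

Given these, choose PL functions $\theta_1,\dots,\theta_{d-1}:\mathbb R\to[0,1+1/d]$ that vanish outside $(-1,1)$ and take a constant value at least $1$ on each $J_{k,j}$. Choose these $(d-1)N^2$ constants linearly independent over $\mathbb Q$, and put
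$$e=\Psi_d+\sum_{i<d}\theta_i\circ\Psi_i,\qquad\mathtt{enc}=2d(e-d)+1.\tag{4}$$
By (S1), $e$ takes distinct constant values, all at least $d$, on the cells. By (S2), one of its $d$ terms vanishes at each point of $\mathcal W$, so that $e\le(d-1)(1+1/d)=d-1/d$ there. Thus $\mathtt{enc}$ is bounded and has the values required in Lemma 4. It remains to realize $\Theta$, $\Psi$ and the sum in (4) with width $d$.

### 4.3 Encoder with one exit (type I)

On a compact set, ReLU networks of width $d$ can compute any sequence of affine maps of $\mathbb R^d$ and updates
$$x_i\leftarrow\max\{x_i,\ell(x)\}\quad\text{or}\quad x_i\leftarrow\min\{x_i,\ell(x)\},\tag{5}$$
where $\ell$ is affine and independent of $x_i$. Indeed, one neuron computes $(x_i-\ell)_+$ or $(\ell-x_i)_+$, while the others carry the remaining coordinates shifted by a large constant. This observation underlies the constructions of Hanin and Sellke (2017) and Kim et al. (2024).

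The next lemma, proved in Appendix A.3, lowers the top of a cube and rearranges the points on it. The lower part stays fixed, and points on a side face stay on that face. Let $\mathcal M$ be the set of finite compositions of convex or concave PL maps $[-1,1]\to[-1,1]$ that fix both endpoints.

**Lemma 7.** *For $\psi\in\mathcal M$ and $-1\le s<t\le1$, there is a ReLU network $S=S^\psi_{s,t}$ of width $d$ that maps $[-1,1]^d$ into itself and satisfies, for $x\in[-1,1]^d$ and $i<d$,*
$$S(x)_d=\min\{x_d,s\},\qquad S(x)_i=\begin{cases}x_i&\text{if }x_d\le s\text{ or }|x_i|=1,\\ \psi(x_i)&\text{if }x_d\ge t.\end{cases}$$

Move the exit to the positive $x_d$-axis by a rigid motion. The part of its tube above height $R$ has measure tending to zero as $R\to\infty$. Dividing all coordinates by a large $R$ therefore gives (3), with $\Theta$ affine.

We use two members of $\mathcal M$, specified by linear interpolation.

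- Choose $b<1$ such that every $I_k$ lies in $(-b,b)$, and let $\psi$ interpolate $(-1,-1)$, $(b,-b)$, $(1,1)$. This is a convex increasing homeomorphism. Its iterates map $(-b,b)$ onto the disjoint intervals $(\psi^{k+1}(b),\psi^k(b))$, $k\ge0$. Hence the intervals $J_{k,j}=\psi^{k-1}(I_j)$ are pairwise disjoint.
- Let $\chi_1$ interpolate $(-1,-1)$, $(-r,-1)$, $(1,1)$, and let $\chi_2$ interpolate $(-1,-1)$, $(\chi_1(r),1)$, $(1,1)$. Then $\chi=\chi_2\circ\chi_1\in\mathcal M$, and $|\chi(t)|=1$ for $r\le|t|\le1$.

Define
$$\Phi=S^\psi_{\beta_1,\alpha_2}\circ\dots\circ S^\psi_{\beta_{N-1},\alpha_N}\circ S^\chi_{\beta_N,1}\circ\mathrm{clip},$$
where $\mathrm{clip}$ acts on every coordinate, and put
$$\Psi_i=\Phi_i\quad(i<d),\qquad\Psi_d=\min\Big\{1,\frac{\Phi_d+1}{\alpha_1+1}\Big\}.$$

A point in row $k$ is fixed by $\mathrm{clip}$, by $S^\chi_{\beta_N,1}$, and by $S^\psi_{\beta_l,\alpha_{l+1}}$ for $l\ge k$. For each $l<k$, it enters $S^\psi_{\beta_l,\alpha_{l+1}}$ with height at least $\alpha_{l+1}$. So $\psi$ is applied exactly $k-1$ times to each of its first $d-1$ coordinates, and its final height is at least $\alpha_1$. This proves (S1).

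Let $x\in\mathcal W$, so that $x\notin(-1,1)^d$. If $|x_i|\ge1$ for some $i<d$, this coordinate is clipped to $\pm1$ and never changes again. If $x_d\le-1$, then $\Psi_d(x)=0$. In the remaining case $x_d\ge1$, and $x\notin\mathcal T$ gives $|x_i|\ge r$ for some $i<d$. Then $S^\chi_{\beta_N,1}$ sends this coordinate to $\pm1$, where it stays. This proves (S2).

To compute (4) from $y=\Psi(x)$, write $\theta_i(t)=\sum_lw_l(t-s_l)_+$ with $s_0<s_1<\cdots$. The updates
$$y_i\leftarrow\max\{y_i,s_l\},\qquad y_d\leftarrow y_d+w_l(y_i-s_l)\qquad(l=0,1,\dots)$$
add $\theta_i(\Psi_i(x))$ to $y_d$, as in the memorizer of Park et al. (2021). We do this for each $i<d$.

By Lemma 6, the initial clipping is a $\rho$ network of width $d$. Every later ReLU receives a bounded input, so it can be replaced exactly by a rescaled $\mathrm{clip}$. This proves Lemma 4 for type I. ∎

### 4.4 Encoder with two exits (types II–IV)

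For these types we cannot begin by clipping, and we work on the whole space. Let $\mathcal G$ be the set of Lipschitz maps $\mathbb R^d\to\mathbb R^d$ that are uniform limits on $\mathbb R^d$ of $\rho$ networks of width $d$. Let $\mathcal H$ be the set of nondecreasing functions $h$ for which the updates $x_i\leftarrow h(x_i)$ belong to $\mathcal G$. The following lemma is proved in Appendix A.4.

**Lemma 8.** *Let $\rho$ have type II, III or IV.*

*(a) $\mathcal G$ contains all affine maps and is closed under composition.*

*(b) For any $s_1<\dots<s_n$ and $t_1<\dots<t_n$, some $h\in\mathcal H$ satisfies $h(s_l)=t_l$ for all $l$.*

*(c) For $i\ne j$, the shear $x_i\leftarrow x_i+\phi(x_j)$ belongs to $\mathcal G$ for every PL function $\phi$ in type II, every bounded PL function in type III, and every compactly supported PL function in type IV.*

**Straightening the exits.** Let the two exits have directions $u_+\neq u_-$, and rotate so that $u_+-u_-$ points along the positive $x_d$-axis. Then the height increases along the first exit and decreases along the second. Hence their tails are the two tails of the graph of a PL map $g:\mathbb R\to\mathbb R^{d-1}$ over the $x_d$-axis. The map $g$ is bounded in type III and can be taken constant in type IV. By Lemma 8, the bi-Lipschitz homeomorphism
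$$x\mapsto x-(g(x_d),0)$$
belongs to $\mathcal G$. After it is applied, both halves of the $x_d$-axis are exits. Dividing by a large $R$ gives (3), with $\Theta\in\mathcal G$.

**Separating the cells.** The idea is to store a different rearrangement for each row in a different part of a single monotone function. Choose any pairwise disjoint, nondegenerate closed intervals $J_{k,j}\subset(-1,1)$ that are in increasing order of $j$ for each $k$. By Lemma 8(b), there is $h\in\mathcal H$ that

- fixes the odd integers $-1,1,\dots,2N+1$;
- sends $\pm r$ to $\pm\frac12$;
- sends the endpoints of $2k+I_j$ to those of $2k+\frac12J_{k,j}$, for $1\le k,j\le N$.

Let $\phi:\mathbb R\to[0,2N]$ be PL, equal to $2k$ on $I_k$, and zero outside $(-1,1)$. Define
$$\Psi_i(x)=2\big[h(x_i+\phi(x_d))-\phi(x_d)\big]\quad(i<d),\qquad\Psi_d(x)=1.$$
This map is composed of compactly supported shears, updates by $h$, and an affine map. So $\Psi\in\mathcal G$. Property (S1) follows from the monotonicity of $h$.

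For (S2), let $x\in\mathcal W$. There are three cases.

- If $|x_d|\ge1$, then $\phi(x_d)=0$, and $|x_i|\ge r$ for some $i<d$ because $x\notin\mathcal T$. Hence $|\Psi_i(x)|\ge1$.
- If $x_d\in I_k$, then $|x_i|\ge1$ for some $i<d$. Since $h$ fixes $2k\pm1$, we get $|\Psi_i(x)|\ge2$.
- If $x_d\in\Gamma$, then $|x_i|>3$ for some $i<d$ because $x\notin\mathcal D$. With $\tau=\phi(x_d)\in[0,2N]$, each of $[\tau-3,\tau-1]$ and $[\tau+1,\tau+3]$ contains one of the odd integers fixed by $h$. Monotonicity gives $|\Psi_i(x)|\ge2$.

Finally, the sum in (4) is computed by the compactly supported shears $y_d\leftarrow y_d+\theta_i(y_i)$. Thus the encoder is a coordinate of a member of $\mathcal G$, which completes the proof of Lemma 4. ∎

## 5 Tight lower bound on minimum width

### 5.1 Rays in level sets

To match the constructions above, we need to know how a level set reaches infinity. The following refinement of the known unboundedness results is proved in Appendix B.1.

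**Lemma 9.** *Let $d\ge2$ and let $f:\mathbb R^d\to\mathbb R$ be a $\rho$ network of width $d$. Every nonempty level set of $f$ contains*

- *a ray, in type I;*
- *two rays with different directions, in type II;*
- *two rays with opposite directions, in type III;*
- *two rays with opposite directions on a common line, in type IV.*

The difference between the first two types has a simple source. The first layer whose weights are not injective is constant along lines. ReLU layers before it can hide one end of such a line, because they are not surjective. Leaky-ReLU layers must reach both ends, and a Lipschitz map cannot do so along two parallel rays pointing the same way.

### 5.2 Necessity of exits

We also need the usual dimension bounds (Park et al., 2021; Cai, 2023; Kim et al., 2024), in a form valid for general measures. See Appendix B.2 for the proof.

**Lemma 10.** *If the support of $\mu$ is infinite, then $w_{\min}\ge d_y$. If $\mu\ne0$ is absolutely continuous, then $w_{\min}\ge\max\{d_x,d_y,2\}$.*

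*Proof of Theorem 2(b).* Suppose that a network of width $d_x$ lies in $L^p(\mu,\mathbb R^{d_y})$, and that one of its coordinates $f$ takes a value $c\ne0$. Since $f$ is Lipschitz, $|f|\ge|c|/2$ on the $r$-neighborhood of $f^{-1}(c)$ for some $r>0$. This neighborhood must have finite measure. The rays of Lemma 9 are then exits, so $\mu$ has enough exits, a contradiction.

A measure without enough exits has unbounded support. In particular its $L^p$ space is nonzero, so $w_{\min}\ge d_x+1$. Lemma 10 and (2) finish the proof. ∎

*Proof of Theorem 1.* For $d_x\ge2$, combine Theorem 2 and Lemma 10. For $d_x=1$, both expressions equal $\max\{2,d_y\}$, and the claim follows from (2) and Lemma 10. ∎

## 6 Conclusion

For nondecreasing piecewise linear activations, the minimum width for $L^p$ approximation on a domain is decided by at most two tubes. The asymptotes of the activation determine how these tubes must be placed. In particular, activations that are interchangeable on compact sets can require different widths on an unbounded domain.

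Two cases remain open. Our networks vanish exactly on a set of possibly infinite measure, so the construction does not cover analytic activations such as Softplus. Also, for singular measures with enough exits, Theorem 2 gives only an upper bound, which need not be attained when the measure lies in a proper subspace.

# Appendix

## A Proofs of upper bounds

### A.1 Proof of Lemma 5

We use the max-min strings of Hanin and Sellke (2017). Suppose that one coordinate $s$ takes the values $s_0<\dots<s_k$. We claim that updates of the form (5) can give a second coordinate $y$ any prescribed values $z_0,\dots,z_k$. Start with $y=z_0$. For $j=1,\dots,k$, apply
$$y\leftarrow\max\{y,z_j+C(s-s_j)\}\quad\text{or}\quad y\leftarrow\min\{y,z_j-C(s-s_j)\},$$
according to whether the current value at $s_j$ is at most $z_j$ or greater than $z_j$. This corrects the value at $s_j$, and for large $C$ it preserves the earlier values.

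Choose an invertible linear map $B$ of $\mathbb R^{d_y}$ whose first coordinate is injective on the set $\{v_0,\dots,v_n\}$. By the claim, a network of width $2$ sends each $c_j$ to $(Bv_j)_1$. Keep this number as the first coordinate, and use the claim $d_y-1$ more times to produce the other coordinates of $Bv_j$. Finally, apply $B^{-1}$ and clip each coordinate to $[-M,M]$, using Lemma 6 for ReLU. ∎

### A.2 Proof of Lemma 6

Let $\sigma_\lambda(t)=\max\{t,\lambda t\}$. Magnify $\rho$ around a breakpoint, and replace it by $-\rho(-t)$ if necessary. This shows that for some $\lambda\in[0,1)$ and every $C$, a normalization of $\rho$ equals $\sigma_\lambda$ on $[-C,C]$. The first two claims follow from
$$t_+=\frac{\sigma_\lambda(t)+\lambda\sigma_\lambda(-t)}{1-\lambda^2}$$
and from the fact that the $n$-th iterate of $\sigma_\lambda$ is $\sigma_{\lambda^n}$.

For type I, normalize so that $\rho=0$ on $(-\infty,0]$ and $\rho(t)=t$ on $[0,1]$. Monotonicity gives $1-\rho(1-\rho(t))=\min\{t_+,1\}$ for all $t\in\mathbb R$. This is $\mathrm{clip}$ up to affine changes of input and output. ∎

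### A.3 Proof of Lemma 7

First let $\psi$ be convex or concave, and consider a single coordinate $i<d$. Write $\psi=\mathrm{id}+\xi g$, where $\xi\in\{-1,1\}$ and $g$ is concave. Then $g(\pm1)=0$ and $0\le g\le2$. Put $\kappa=2/(t-s)$ and apply, in order,
$$x_d\leftarrow\min\{x_d,s+g(x_i)/\kappa\},\qquad x_i\leftarrow x_i+\xi\kappa x_d,\qquad x_d\leftarrow\min\{x_d,s\},\qquad x_i\leftarrow x_i-\xi\kappa x_d.$$
The first step is a sequence of updates (5), because $g$ is a minimum of finitely many affine functions. In terms of the original point, the result is
$$(x_i,x_d)\mapsto\big(x_i+\xi\min\{g(x_i),\kappa(x_d-s)_+\},\ \min\{x_d,s\}\big).$$
The new $i$-th coordinate lies between $x_i$ and $\psi(x_i)$, so the cube is mapped into itself. It equals $x_i$ if $x_d\le s$ or $|x_i|=1$, and it equals $\psi(x_i)$ if $x_d\ge t$.

In general, we need one such operation for each factor of $\psi$ and each $i<d$, say $q$ operations in all. Choose $t=t_0>t_1>\dots>t_q=s$, and perform the $l$-th operation with $(t_l,t_{l-1})$ in place of $(s,t)$. A point with initial height at least $t$ enters the $l$-th operation with height at least $t_{l-1}$, so every factor acts on it in full. The other assertions follow directly by composition. ∎

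### A.4 Proof of Lemma 8

If $F_n\to F$ and $G_n\to G$ uniformly and $G$ is Lipschitz, then
$$\|G_n\circ F_n-G\circ F\|_\infty\le\|G_n-G\|_\infty+\mathrm{Lip}(G)\|F_n-F\|_\infty\to0.$$
So $\mathcal G$ is closed under composition. It is also closed under composition with affine maps, and under uniform limits that are Lipschitz. For (a), it remains to show that $\mathcal G$ contains the identity. The class $\mathcal H$ is likewise closed under composition, normalization, and Lipschitz uniform limits.

Let $\rho_0(t)=a_\pm t$ for $\pm t\ge0$. Since $\rho-\rho_0$ is bounded, $\delta\rho(t/\delta)\to\rho_0(t)$ uniformly as $\delta\downarrow0$. Hence $\mathcal G$ contains every map that applies $\rho$ to some coordinates and $\rho_0$ to the others.

For shears, we use the sequence
$$x_i\leftarrow x_i-wx_j,\qquad x_j\leftarrow h(x_j),\qquad x_i\leftarrow x_i+wx_j\qquad(h\in\mathcal H,\ w\in\mathbb R).\tag{6}$$
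It sends $(x_i,x_j)$ to $\big(x_i+w(h(x_j)-x_j),\,h(x_j)\big)$. If $h$ has an inverse in $\mathcal H$, we can restore $x_j$ and obtain the shear with $\phi=w(h-\mathrm{id})$. Composing shears with the same $i,j$ adds their functions $\phi$.

**Type II.** Normalize so that $\rho_0=\sigma_\lambda$ with $0<\lambda<1$. Since $\sigma_\lambda^{-1}(t)=-\sigma_\lambda(-t)/\lambda$, two layers can apply either the identity or $\sigma_{\lambda^2}$ to each coordinate. This proves (a). Normalizing and iterating $\sigma_{\lambda^2}$ shows that $\mathcal H$ contains
$$k_{s,m}(t)=t+(\lambda^{2m}-1)(t-s)_+\qquad(s\in\mathbb R,\ m\in\mathbb Z).$$
As $k_{s,m}^{-1}=k_{s,-m}$, (6) gives the shear for every multiple of $(t-s)_+$. Together with affine functions, these span all PL functions. This proves (c).

Part (b) is the familiar interpolation by narrow Leaky-ReLU networks (cf. Duan et al., 2022). A translation matches the first point. Suppose that a strictly increasing $h\in\mathcal H$ matches the first $l$ points, and let $y=h(s_{l+1})>t_l$. As $s$ runs through $[t_l,y]$, the value $k_{s,m}(y)$ runs from $t_l+\lambda^{2m}(y-t_l)$ to $y$. For a suitable $m$ this range contains $t_{l+1}$. For the corresponding $s$, the map $k_{s,m}\circ h$ matches the first $l+1$ points.

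**Types III and IV, part (a).** Normalize so that $\rho(t)=t+\eta(t)$, where $\eta=0$ on $(-\infty,0]$ and $\eta=c$ on $[1,\infty)$. Here $c\neq0$ in type III and $c=0$ in type IV. Now $\rho_0$ is the identity, which proves (a) and shows that $\rho\in\mathcal H$. Consequently $\mathcal H$ contains
$$\rho_{s,\delta}(t)=t+\delta\,\eta\big((t-s)/\delta\big)\qquad(s\in\mathbb R,\ \delta\ne0).$$

**Type III, parts (b) and (c).** Monotonicity gives $c\ge-1$. Let $s$ and $s+g$ be consecutive points of an increasing tuple. For $0<\delta\le g/2$, the map $\rho_{s,\delta}$ changes their gap to $g+c\delta>0$ and preserves all other gaps. By repetition, we can multiply any one gap by any factor at least $1$ if $c>0$, and by any factor in $(0,1]$ if $c<0$. Start with a scaling that makes all gaps too small, or all too large, respectively. Correct the gaps one at a time, and then translate. This proves (b).

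For (c), subtract a constant so that $\phi=0$ on $(-\infty,A]$ and $\phi$ is constant on $[A',\infty)$, where $A<A'$. Take equally spaced points $A=s_0<\dots<s_n=A'$. Put $\delta=n^{-2}$, which is smaller than the spacing for large $n$, and set
$$\eta_l(t)=\eta\big((t-s_l)/\delta\big),\qquad w_l=\frac{\phi(s_l)-\phi(s_{l-1})}{c}=O(1/n).$$
Apply (6) with $h=\rho_{s_l,\delta}$ and $w=w_l/\delta$, for $l=n,n-1,\dots,1$.

The map $\rho_{s_l,\delta}$ fixes $(-\infty,s_l]$ and maps $[s_l,\infty)$ into itself. It therefore does not change the value of $\eta_k$ for any $k<l$. So the composition adds $\sum_lw_l\eta_l(x_j)$ to $x_i$ and $\delta\sum_l\eta_l(x_j)$ to $x_j$.

The second sum is uniformly $O(1/n)$. If $s_l$ is the last grid point not exceeding $x_j$, and $l\ge1$, then the first sum equals $\phi(s_{l-1})+w_l\eta_l(x_j)$. If $x_j<s_1$, it is zero. In either case it is $\phi(x_j)+O(1/n)$, uniformly in $x_j$. Letting $n\to\infty$ proves (c).

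**Type IV, parts (b) and (c).** Since $\rho$ is not affine, $\eta(\tau)\ne0$ for some $\tau\in(0,1)$. The map $\rho_{y-\delta\tau,\delta}$ moves the point $y$ by $\delta\eta(\tau)$ and is the identity outside $[y-|\delta|,y+|\delta|]$. Hence, if all gaps of a tuple are at least $g$, we can move any one point by any amount up to $g|\eta(\tau)|/2$, in either direction, without moving the others. Along the straight segment from $(s_l)$ to $(t_l)$, the gaps are bounded below. Following this segment in sufficiently small steps, one point at a time, proves (b). If $s_1=t_1$ and $s_n=t_n$, the extreme points are never moved, and the resulting $h$ is the identity outside $[s_1,s_n]$.

Let $H$ be an increasing PL homeomorphism that is the identity outside a compact interval. Interpolate $H$ in this way on finer and finer grids of that interval. By monotonicity the interpolants converge to $H$ uniformly on $\mathbb R$, so $H\in\mathcal H$. The same argument applies to $H^{-1}$. For a compactly supported PL function $\phi$, take $H=\mathrm{id}+\phi/w$ with $w>\mathrm{Lip}(\phi)$. Then (6) proves (c). ∎

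## B Proofs of lower bounds

### B.1 Proof of Lemma 9

Add unused neurons so that every hidden layer in (1) has exactly $d$ neurons. Let $t_\ell$ be the first affine map that is not injective. It exists because $t_L$ maps $\mathbb R^d$ to $\mathbb R$. Let $v\ne0$ lie in the kernel of its linear part, and put
$$\Phi=\rho\circ t_{\ell-1}\circ\dots\circ\rho\circ t_1,$$
with $\Phi=\mathrm{id}$ if $\ell=1$. Fix $x\in\mathbb R^d$, and let $\mathcal L=\Phi(x)+\mathbb Rv$ and $\mathcal S=\Phi^{-1}(\mathcal L)$. Then $f=f(x)$ on $\mathcal S$. Moreover, $\mathcal S$ is a finite union of closed convex polyhedra, on each of which $\Phi$ is affine. We find the required rays in $\mathcal S$.

**Type I.** Replace $\rho(t)$ by $\rho(t)+t/n$ in $\Phi$. This gives homeomorphisms $\Phi_n$ of $\mathbb R^d$ that converge to $\Phi$ locally uniformly. The set $\Phi_n^{-1}(\Phi_n(x)+\mathbb Rv)$ is connected, is unbounded, and contains $x$. So for each $R>0$ it contains a point at distance $R$ from $x$. Any limit point of these points as $n\to\infty$ belongs to $\mathcal S$. Hence $\mathcal S$ is unbounded. One of its polyhedra is then unbounded, and so contains a ray.

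**Type II.** The following argument applies to all of types II–IV. Since $\rho$ is surjective, so is $\Phi$, and $\Phi(\mathcal S)=\mathcal L$. Thus $\langle v,\Phi\rangle$ is unbounded above on one of the polyhedra, and unbounded below on one of them. An affine function that is unbounded above on a polyhedron increases along some ray in it. So $\mathcal S$ contains two rays $\{y_\pm+su_\pm:s\ge0\}$, where the nonzero vectors $u_\pm$ can be scaled to satisfy
$$\Phi(y_\pm+su_\pm)=\Phi(y_\pm)\pm sv\qquad(s\ge0).\tag{7}$$
Suppose that $u_-=\kappa u_+$ with $\kappa>0$. Then the points $y_++\kappa su_+$ and $y_-+su_-$ stay at a fixed distance, while by (7) the distance between their images tends to infinity. This is impossible because $\Phi$ is Lipschitz. So the directions differ.

**Type III.** In types III and IV we may assume $a_\pm=1$. Then $\rho-\mathrm{id}$ is bounded. Hence $\Phi-B$ is bounded, where $B$ is the product of the invertible linear parts of $t_{\ell-1},\dots,t_1$. By (7), $Bu_\pm=\pm v$, and so $u_-=-u_+$.

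**Type IV.** We may assume $\rho(t)=t$ for large $|t|$. Consider the whole line $y_++su_+$, $s\in\mathbb R$. Suppose that the input of a neuron equals $\alpha+\beta s$ for all large $|s|$. For all large $|s|$, its output is then $\alpha+\beta s$ if $\beta\ne0$, and $\rho(\alpha)$ if $\beta=0$. By induction over the layers, $\Phi(y_++su_+)$ agrees with a single affine function of $s$ on both tails. By (7), this function is $\Phi(y_+)+sv$. Both tails of the line therefore lie in $\mathcal S$. ∎

### B.2 Proof of Lemma 10

If the support of $\mu$ is infinite, there are $d_y+1$ disjoint sets of positive finite measure. On these sets, let $f^*$ take as its values the vertices of a simplex that contains a unit ball. Let $f^*$ vanish elsewhere. A network of width less than $d_y$ has its range in an affine hyperplane, and some vertex is at Euclidean distance at least $1$ from that hyperplane. The error is therefore bounded below.

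Now let $\mu\ne0$ be absolutely continuous, so that its support is infinite. Choose a bounded set $A$ of positive volume on which the density is bounded below by a positive constant. Let the first coordinate of $f^*$ be $\|x\|_2^2\mathbf 1_A(x)$. A network of width less than $d_x$ is constant on all lines in some direction. On each such line, the set where $\|x\|_2^2$ is within $\varepsilon$ of a given constant has length at most $2\sqrt{2\varepsilon}$. By Fubini's theorem, the subset of $A$ where the error is at most $\varepsilon$ has volume at most $C\sqrt\varepsilon$, with $C$ depending only on $A$. For a small fixed $\varepsilon$, every such network thus has error greater than $\varepsilon$ on half of $A$. So $w_{\min}\ge d_x$.

Finally, if $d_x=1$, each coordinate of a network of width $1$ is monotone. It cannot approximate a function with values $0,1,0$ on three consecutive bounded intervals of positive measure. So $w_{\min}\ge2$. ∎

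## C Proofs for discrete sets and examples

### C.1 Proof of Theorem 3

Write $d=d_x$ and let $\mu$ be the counting measure on $\Lambda$. A neighborhood of finite measure contains only finitely many points of $\Lambda$. Passing to a tail, we see that $\mu$ has an exit exactly when some ray has positive distance from $\Lambda$. If there is no exit, Theorem 2(b) shows that no network of width $d$ represents the indicator of a point of $\Lambda$.

Suppose that there is an exit, and let $f^*:\Lambda\to\mathbb R$ have finite support $\mathcal K$. Apply Lemma 4 with $\gamma<1$ smaller than the distance from any point of $\mathcal K$ to any other point of $\Lambda$. Then $\mathcal D$ misses $\Lambda$, and each point of $\mathcal K$ is the only point of $\Lambda$ in its cell. In Lemma 5, assign the values of $f^*$ to the codewords of these cells, and assign zero to the other codewords and to $c_0=0$. Then $\mathtt{dec}(\mathtt{enc}(x)_+)$ is a ReLU network of width $d$ that equals $f^*$ on $\Lambda$. Applying this to $\Lambda\times\{0\}\subset\mathbb R^{d+1}$ shows that width $d+1$ always suffices.

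**The lattice.** A line parallel to an axis through $(\frac12,\dots,\frac12)$ has positive distance from $\mathbb Z^d$, so width $d$ suffices. A network of smaller width is Lipschitz and is constant on some line through the origin. By Minkowski's theorem, every $r$-neighborhood of that line contains a nonzero lattice point. The network therefore cannot restrict to the indicator of the origin.

**The Poisson process.** Fix $n\in\mathbb N$ and a cubic grid that comes within distance $1/n$ of every point. Suppose that a ray starts in the ball of radius $n$ about the origin and has distance greater than $2/n$ from $\Lambda$. Move the endpoints of its initial segment of length $T$ to nearest grid points. The new segment has length at least $T-2$, and its $1/n$-neighborhood misses $\Lambda$. There are $O(T^d)$ possible such segments. Each has an empty neighborhood with probability at most $e^{-c(T-2)}$, where $c>0$ does not depend on $T$. Letting $T\to\infty$, and then taking the union over $n$, shows that almost surely no ray has positive distance from $\Lambda$. ∎

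### C.2 Verification of Table 2

For a subset of a half-space, take a line in the complementary half-space, parallel to the boundary and at positive distance from it. Its two halves are exits.

For the complement of tubes around two rays, these rays are exits. Any other exit must have the direction of one of them, and its line must lie within distance $1$ of the line of that ray. Otherwise, a neighborhood of its tail would lie in the domain. This gives the second and third rows.

For the exterior of the paraboloid, the positive $x_d$-axis is an exit. Along a ray with any other direction, either $x_1^2+\dots+x_{d-1}^2$ grows quadratically or $x_d\to-\infty$. The $1$-neighborhood of a tail of such a ray lies in the domain, so all exits have the same direction.

For the weight $(1+\|x\|_2)^{-\alpha}$, the $r$-neighborhood of any ray has finite measure exactly when $\int_1^\infty s^{-\alpha}\,ds<\infty$. Thus every ray is an exit if $\alpha>1$, and none is if $\alpha\le1$. ∎
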